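# Higher-Order Smoothness and the Scaled Conjugate Gradient Method: The $\epsilon^{-7/2}$ Barrier and How to Cross It

Claude

*Autonomous unpublished manuscript*

## Abstract

With iterate averaging, stochastic gradient descent (SGD) matches the best known sample complexities for finding an $\epsilon$-stationary point: $\epsilon^{-4}$ for a Lipschitz gradient and, up to logarithms, $\epsilon^{-7/2}$ for a Lipschitz Hessian. We prove that it gains nothing from further smoothness. However many derivatives of the loss are bounded, SGD needs $\Omega(\epsilon^{-7/2})$ stochastic gradients, for every learning rate schedule and every averaging rule. The same bound holds, even on analytic losses, for momentum, AMSGrad, and the scaled conjugate gradient (SCG) method under their usual parameter rules. With constant parameters and no preconditioner, it also holds when the momentum is tuned arbitrarily close to one. These optimizers are therefore polynomially suboptimal as soon as the third derivative is Lipschitz. We then show that the SCG recursion can cross the barrier. With normalized steps and periodic parameters, its alternating signs perform polynomial extrapolation, and it needs only $O(\epsilon^{-3}\log^3(1/\epsilon))$ stochastic gradients on analytic losses.

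## 1. Introduction

Neural networks are trained with SGD (Robbins and Monro, 1951) and with methods designed to accelerate it, such as momentum (Polyak, 1964), Adam (Kingma and Ba, 2015), and AMSGrad (Reddi et al., 2018). Yet worst-case theory has found little to improve in SGD when noise dominates. For a Lipschitz gradient, its $O(\epsilon^{-4})$ complexity (Ghadimi and Lan, 2013) is optimal (Arjevani et al., 2023). For a Lipschitz Hessian, and under additional conditions on the noise, averaging its iterates gives $\tilde O(\epsilon^{-7/2})$ (Fang et al., 2019). This is also the exponent of extrapolated momentum (Cutkosky and Mehta, 2020).

Losses built from smooth activations have many more derivatives. If the $p$th derivative is Lipschitz, a specially designed method attains $\tilde O(\epsilon^{-3-1/p})$ (He, 2024). The cases $p=1,2$ suggest that SGD might attain this rate too. Table 1 summarizes what happens.

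**Table 1.** Stochastic gradients needed to reach $\|\nabla f\|\le\epsilon$.

| Algorithm | Lipschitz Hessian | Lipschitz $p$th derivative, $p\ge3$ | Analytic |
|---|---|---|---|
| Averaged SGD (Fang et al., 2019) | $\tilde O(\epsilon^{-7/2})$ | — | — |
| Extrapolated momentum (Cutkosky and Mehta, 2020; He, 2024) | $O(\epsilon^{-7/2})$ | $\tilde O(\epsilon^{-3-1/p})$ | — |
| SGD, momentum, AMSGrad, CG, SCG (Theorems 1 and 2) | $\Omega(\epsilon^{-7/2})$ | $\Omega(\epsilon^{-7/2})$ | $\Omega(\epsilon^{-7/2})$ (Theorem 2) |
| Periodic SCG (Theorem 4) | $O(\epsilon^{-7/2})$ | $O(p^3\epsilon^{-3-1/p})$ | $O(\epsilon^{-3}\log^3(1/\epsilon))$ |

### 1.1 Motivation

#### 1.1.1 Scaled conjugate gradient method

Sato, Izumi, and Iiduka (2024) proposed the following method, in which $g_n$ is a stochastic gradient at $x_n$.

> **Algorithm 1 (SCG).** Set $x_0=G_{-1}=m_{-1}=0$. For $n=0,1,\dots$:
>
> 1. $G_n=(1+\gamma_n)g_n-\delta_nG_{n-1}$.
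> 2. $m_n=\beta_nm_{n-1}+(1-\beta_n)G_n$.
> 3. $x_{n+1}=x_n-\alpha_n(1-\zeta^{n+1})^{-1}\mathsf H_n^{-1}m_n$.

It contains SGD, momentum, AMSGrad, and the conjugate gradient (CG) method of Iiduka and Kobayashi (2020). Sato et al. asked whether the direction $G_n$ accelerates these optimizers. Their analysis bounds $\mathbb E\langle x_n-x,\nabla f(x_n)\rangle$ for fixed $x$, and it gives the same order with and without the CG term.

Our first motivation is to decide, for the gradient norm, whether their parameter rules improve on SGD for very smooth losses. Our second is to find out whether the minus sign in step 1 can produce an acceleration that no learning rate schedule for SGD can match.

### 1.2 Contribution

The main contribution is a lower bound of order $\epsilon^{-7/2}$ that survives every order of smoothness. It covers three settings:

- Constant parameters, with momentum arbitrarily close to one (Theorem 1).
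- Time-varying parameters, including both preconditioners of Sato et al. (Theorem 2).
- SGD with completely unrestricted learning rates (Proposition 3).

The noise is additive, independent, and bounded. The bounds hold for every realization and on the whole convex hull of the iterates. Behind them is a trade-off between sample complexity and memory for general linear methods (Theorem 8).

The second contribution is an instance of the SCG recursion with complexity $O(p^3\epsilon^{-3-1/p})$ (Theorem 4). On analytic losses it beats every tuning in Theorem 2 by a factor $\epsilon^{-1/2}$, up to logarithms.

### 1.3 Related work

The closest lower bounds are those of Drori and Shamir (2020). They show that SGD needs $\Omega(\epsilon^{-4})$ steps if either the Lipschitz Hessian or the averaging is absent. We borrow their device of injecting noise with a random sign into a fresh coordinate. For zero-respecting algorithms, Arjevani et al. (2020) prove an $\Omega(\epsilon^{-3})$ bound at every order of smoothness. To our knowledge, no earlier result shows that averaged SGD is polynomially suboptimal in the noise-dominated regime when each sample is queried once.

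With exact gradients, higher-order smoothness is studied by Carmon et al. (2017) and Zhou (2026). Goujaud et al. (2023) obtain lower bounds for momentum by building a function around a prescribed trajectory, as we do in part of Theorem 1.

Our hard function uses the fact that fluctuations push the iterates toward smaller curvature. This effect is known from work on implicit regularization (Blanc et al., 2020; Li et al., 2022) and self-stabilization (Damian et al., 2023). Here we use it to cancel the slope of the loss.

In Theorem 4, the exponent $3+1/p$ and the idea of extrapolating from several points are due to He (2024), who builds on Cutkosky and Mehta (2020). We add their realization by the SCG recursion and a polynomial dependence on $p$, which yields the analytic case.

Section 2 gives the preliminaries, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

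## 2. Mathematical Preliminaries

### 2.1 Notation and definitions

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for derivatives. For a symmetric tensor, the operator norm equals the supremum over a single repeated unit vector. For $p\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal F_p$ be the class of smooth functions $f:\mathbb R^d\to\mathbb R$, with $d$ arbitrary, such that

$$f(0)-\inf f\le1,\qquad \sup_x\|\nabla^kf(x)\|\le k!\quad(2\le k\le p+1).$$

Functions in $\mathcal F_\infty$ are analytic and belong to every $\mathcal F_p$.

Let $v_n=\theta v_{n-1}+(1-\theta)G_n\odot G_n$ with $v_{-1}=0$. The two preconditioners of Sato et al. are

$$\mathsf H_n^{\rm AMSGrad}=\operatorname{diag}\Big(\max_{k\le n}\sqrt{v_{k,i}}\Big),\qquad \mathsf H_n^{\rm Adam}=\operatorname{diag}\Big(\max_{k\le n}\sqrt{v_{k,i}/(1-\theta^{k+1})}\Big).$$

We use the convention $0/0=0$.

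### 2.2 Assumptions

We assume $g_n=\nabla f(x_n)+\xi_n$. Conditionally on the past, $\xi_n$ has mean zero and second moment at most one.

The lower bounds use only *simple noise*: the $\xi_n$ are independent, symmetric, take finitely many values, and satisfy $\|\xi_n\|\le1$. Their laws are fixed before the run, but may depend on $n$ and on the parameters of the algorithm. Those parameters are deterministic and may depend on $N$ and $\epsilon$.

### 2.3 Nonconvex optimization problem

**Problem.** Given $f\in\mathcal F_p$, find $x$ with $\|\nabla f(x)\|\le\epsilon$.

We say that a method **fails at $(N,\epsilon)$ on $\mathcal F_p$** if there are $f\in\mathcal F_p$ and a simple noise such that, for every realization,

$$\|\nabla f(x)\|>\epsilon\qquad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_N\}.$$

This rules out the last iterate, the best iterate, and every average, even one whose weights are chosen after the run.

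## 3. Complexity Analyses of Algorithm 1

### 3.1 Outline of our results

The following heuristic explains the exponent. Run SGD with learning rate $\alpha$ on

$$f(z,y)=-\epsilon z+\tfrac12(\sqrt\epsilon+z)\|y\|^2 .$$

Near $z=0$, noise in $y$ can sustain $\|y\|^2$ of order $\alpha/\sqrt\epsilon$. If $\alpha\gtrsim\epsilon^{3/2}$, it can therefore cancel $\partial_zf=-\epsilon+\|y\|^2/2$ and stop $z$. Averaging does not help, since $|\partial_zf|\gtrsim\epsilon$ when $y$ is small and $\|\nabla_yf\|\gtrsim\epsilon$ otherwise. If instead $\alpha\lesssim\epsilon^{3/2}$, descending by one unit takes $1/(\alpha\epsilon^2)\gtrsim\epsilon^{-7/2}$ steps.

This trap is a cubic polynomial, so bounds on higher derivatives cannot exclude it. However, it is unstable, and a schedule can leave it by briefly lowering the learning rate. The proof places a trap at every position along the slope and uses the noise to stabilize them one after another.

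### 3.2 Our detailed results

We begin with constant parameters.

**Theorem 1.** *For each finite $p$ there is $c_p>0$ with the following property. Let $\mathsf H_n=I$ and $\zeta=0$. Let $\alpha\in(0,1]$, $\beta\in[0,1)$, $\gamma\in[0,1]$, and $\delta\in[0,1/2]$ be constant parameters. If $\epsilon\le c_p$ and $N\le c_p\epsilon^{-7/2}$, then Algorithm 1 fails at $(N,\epsilon)$ on $\mathcal F_p$.*

The constant $c_p$ does not depend on $\beta$. The next theorem allows schedules and preconditioners.

**Theorem 2.** *For each $b\in[1/2,1)$ there is $c_b>0$ with the following property. Let $\alpha_n\in(0,1]$, $\gamma_n\in[0,1]$, $\delta_n\in[0,1/2]$, and $\beta_n,\zeta,\theta\in[0,b]$. Let $\mathsf H_n$ be $I$, $\mathsf H_n^{\rm Adam}$, or $\mathsf H_n^{\rm AMSGrad}$. Suppose that one of the following holds:*

- *(C1) $\delta_n(1-\beta_n)\le\beta_n(1-\beta_{n-1})$ for all $n\ge1$;*
- *(C2) $\beta_n$ is constant and $\alpha_n$ is nonincreasing;*
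- *(C3) $\beta_n,\delta_n\le b^n$ and $\alpha_n$ is nonincreasing.*

*If $\epsilon\le c_b$ and $N\le c_b\epsilon^{-7/2}$, then Algorithm 1 fails at $(N,\epsilon)$ on $\mathcal F_\infty$.*

Condition (C1) holds if $\delta_n=0$, or if $\delta_n\le\beta_n=\beta$. It allows warm-up, cosine annealing, and warm restarts. Conditions (C2) and (C3) correspond to the constant and diminishing rules of Sato et al.

For SGD, the upper bound on the learning rate can also be removed.

**Proposition 3.** *For each finite $p$ there is $c_p>0$ such that, for all positive learning rates, the method $x_{n+1}=x_n-\alpha_ng_n$ fails at $(N,\epsilon)$ on $\mathcal F_p$ whenever $\epsilon\le c_p$ and $N\le c_p\epsilon^{-7/2}$.*

To cross the barrier, we leave the parameter ranges above. We take $\delta$ close to one, allow $\beta_n=1$ and $1+\gamma_n\ge0$, and normalize with $\mathsf H_n=\|m_n\|I$ and $\zeta=0$. For finite $p\ge2$ and $\epsilon\in(0,1/3]$, put

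$$\lambda=(\epsilon/70)^2,\qquad \rho=(\epsilon/10)^{1/p},\qquad \eta=\lambda\rho/p^2,\qquad \tau_j=\rho j^2/p^2\quad(0\le j<p).$$

Let $L_0,\dots,L_{p-1}$ be the Lagrange basis polynomials for the nodes $\tau_j$, and put

$$W_j=L_j(-\eta)-(1-\lambda)L_j(0).$$

Let $\ell\in\{p+2,p+3\}$ be even, let $\delta_n=\delta=(1-\lambda)^{1/\ell}$, and write $\tau_{-1}=-\eta$. *Periodic SCG* repeats the following cycle of $\ell$ steps.

| Step | $1+\gamma_n$ | $\beta_n$ | $\alpha_n$ |
|---|---|---|---|
| First | $0$ | $0$ | $\rho$ |
| Second | $0$ | $0$ | $(\rho-\tau_{p-1})/(\ell-p-1)$ |
| Third, only if $p$ is odd | $0$ | $1$ | $(\rho-\tau_{p-1})/2$ |
| $j=p-1,\dots,0$ | $\delta^{-j}\lvert W_j\rvert$ | $1$ | $\tau_j-\tau_{j-1}$ |

**Theorem 4.** *For every $f\in\mathcal F_p$ and $K=\lceil25/(\eta\epsilon)\rceil$, periodic SCG satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_{k\ell})\|\le\epsilon .$$

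*It uses $K\ell=O(p^3\epsilon^{-3-1/p})$ iterations, with an absolute implied constant. On $\mathcal F_\infty$, the choice $p=\lceil\log(1/\epsilon)\rceil$ gives $O(\epsilon^{-3}\log^3(1/\epsilon))$ iterations.*

## 4. Conclusion

The worst-case benefit of smoothness for SGD ends at the Lipschitz Hessian. The same is true of momentum, AMSGrad, CG, and SCG under the rules in Theorems 1 and 2. The SCG recursion with normalization, long memory, and periodic parameters comes within logarithmic factors of $\epsilon^{-3}$ on analytic losses.

Our hard functions have dimension growing with $1/\epsilon$. We have not shown that each ingredient of periodic SCG is necessary. In particular, it remains open whether an unnormalized method with both long memory and time-varying parameters can beat $\epsilon^{-7/2}$.

## Appendix A

A *linear method* has the form $x_n=-\sum_{k<n}c_{nk}g_k$ with deterministic scalars $c_{nk}$. It has *memory at most $\mu$*, where $\mu\ge1$, if there are an index $k_0$ and weights $w_k\ge0$, with $w_k=0$ for $k<k_0$, such that, with $t_n=\sum_{k<n}w_k$,

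$$|c_{nk}-w_k|\le w_k\le\mu\qquad(k_0\le k<n),\tag{M1}$$

$$\sum_{k<\min(k_0,n)}|c_{nk}|+\sum_{k_0\le k<n}|c_{nk}-w_k|\,e^{(t_n-t_k)/\mu}\le\mu.\tag{M2}$$

One may think of $w_k$ as the total learning rate eventually applied to $g_k$.

### A.1 Lemmas

**Lemma 5.** *Consider Algorithm 1 with step 3 replaced by $x_{n+1}=x_n-a_nm_n$, where $a_n>0$.*

*(i) Suppose that $a_n\le A$, that the other parameters are as in Theorem 2, and that one of (C1)–(C3) holds with $a_n$ in place of $\alpha_n$. For every $k_0$ large enough in terms of $b$, the memory is bounded in terms of $A$, $b$, and $k_0$.*

*(ii) For constant parameters as in Theorem 1, put $\bar\alpha=\alpha(1+\gamma)$. Then $0\le c_{nk}\le\bar\alpha$, and the memory is at most $\max\{1,14\bar\alpha/(1-\beta)\}$.*

*Proof.* (i) The coefficient of $g_k$ in $G_j$ is $\Gamma_j=(1+\gamma_k)\prod_{i=k+1}^j(-\delta_i)$. Its coefficient in $m_n$ is

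$$M_{nk}=\sum_{j=k}^n\Gamma_j(1-\beta_j)\prod_{i=j+1}^n\beta_i,$$

and $c_{nk}=\sum_{j=k}^{n-1}a_jM_{jk}$. We have $|M_{k+l,k}|\le2(l+1)b^l$. For $k\ge k_0$, set $w_k=\lim_nc_{nk}$. Then $|w_k|\le C$ and $|c_{k+l,k}-w_k|\le C(l+1)b^l$, which gives (M2) for large $\mu$. It remains to show that $0\le c_{nk}\le2w_k$.

Under (C1), $M_{nk}$ is an alternating sum with nonincreasing magnitudes. Hence $M_{nk}\ge0$ and $0\le c_{nk}\le w_k$.

Under (C2), $c_{nk}=\sum_{j=k}^{n-1}\Gamma_jA_{jn}$, where $A_{jn}=(1-\beta)\sum_{i=j}^{n-1}a_i\beta^{i-j}$. This quantity is nonincreasing in $j$ and nondecreasing in $n$. Thus $\frac12\Gamma_kA_{kn}\le c_{nk}\le\Gamma_kA_{kn}$, and the claim follows.

Under (C3), $M_{kk}\ge\Gamma_k(1-b^k)$ and $|M_{k+l,k}|\le\Gamma_k(l+1)b^{kl}$. For large $k$, every $c_{nk}$ therefore lies between $\frac34a_kM_{kk}$ and $\frac54a_kM_{kk}$.

(ii) Here $c_{k+l,k}=\bar\alpha\sum_{i<l}(-\delta)^i(1-\beta^{l-i})\in[0,\bar\alpha]$. Take $k_0=0$ and $w_k=w=\bar\alpha/(1+\delta)$, so that (M1) holds. For the stated $\mu$, the number $q=e^{w/\mu}$ is at most $1+(1-\beta)/2$. The sum in (M2) is then at most

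$$\bar\alpha\left(\frac{2\delta q}{1-\delta q}+\frac{\beta q}{(1-\delta q)(1-\beta q)}\right)\le\frac{14\bar\alpha}{1-\beta}.\qquad\square$$

We now define the hard function. Let $\kappa\le10^{-3}$, let $r$ be smaller than a suitable absolute constant, and let $J=\lfloor1/(100\kappa r^3)\rfloor$. For $z\in\mathbb R$ and $y=(y_0,\dots,y_{2J-1})$ with blocks $y_i\in\mathbb R^N$, set

$$f(z,y)=-\tfrac12\sin(6\kappa r^2z)+\frac\kappa2\,e^{-\|y\|^2}\sum_i\tanh\big(z-r(i-15)\big)\|y_i\|^2.\tag{1}$$

In the scaled variables $Z=z/r$ and $Y=y/r$, we have

$$\partial_zf=-\kappa r^2V,\qquad\nabla_{y_i}f=\kappa r^2K_iY_i,$$

where, with $T_i=\tanh(r(Z-i+15))$,

$$V=3\cos(6\kappa r^3Z)-\tfrac12e^{-r^2\|Y\|^2}\sum_i(1-T_i^2)\|Y_i\|^2,$$

$$K_i=e^{-r^2\|Y\|^2}\Big(\frac{T_i}r-r\sum_lT_l\|Y_l\|^2\Big).$$

**Lemma 6.** *The function (1) belongs to $\mathcal F_\infty$, and $|f|,\|\nabla f\|\le1$. Moreover, $\|\nabla f\|\ge\kappa r^2/10$ on the convex set*

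$$\Omega=\{-6\le Z\le2J+2,\quad\|Y\|\le5,\quad\|Y_i\|\le2.1\text{ for all }i\}.$$

*Proof.* Extend the second term of (1) holomorphically to points whose imaginary part has norm at most one. There $|\tanh|\le\tan1$. With $P=\|\operatorname{Re}y\|^2$, the term has modulus at most $\frac\kappa2(\tan1)e^{1-P}(P+1)\le3\kappa$. By Cauchy's estimate, its $k$th derivative at real points has norm at most $3\kappa\,k!$. Every derivative of the first term is bounded by $1/2$, and $f(0)=0$. This proves the first assertion.

On $\Omega$, the cosine in $V$ is at least $0.99$. All indices $i$ except at most one satisfy $|Z-i+15|\ge1/2$, and hence $|K_i|\ge0.4$. Suppose that $\|\nabla_yf\|\le\kappa r^2/10$. Then these indices contribute at most $1/16$ to $\|Y\|^2$. Therefore $V\ge2.97-(2.1^2+1/16)/2>0.7$. $\square$

**Lemma 7.** *The weights of periodic SCG satisfy $(-1)^jW_j>0$ and $\sum_jW_j^2\le44\lambda^2$.*

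*Proof.* Put $q=p-1$ and $\Pi=\prod_{i=1}^q(1+\lambda/i^2)$, so that $1<\Pi\le1+3\lambda$. Then $W_0=\Pi-1+\lambda\in(0,4\lambda]$. For $j\ge1$, the weight $W_j=L_j(-\eta)$ has sign $(-1)^j$, because $-\eta$ lies to the left of all nodes. Its size satisfies

$$|W_j|\le\frac{\lambda\Pi}{j^2}\prod_{\substack{1\le i\le q\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\lambda\Pi}{j^2}\cdot\frac{2(q!)^2}{(q-j)!\,(q+j)!}\le\frac{5\lambda}{j^2}.$$

Summing the squares proves the bound. $\square$

### A.2 Theorem for linear methods

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $\sigma\in(0,1]$, and suppose that*

$$\epsilon\le c/\mu,\qquad N\le c\,\sigma^2\mu^{-1/2}\epsilon^{-7/2}.$$

*Then every linear method with memory at most $\mu$ fails at $(N,\epsilon)$ on $\mathcal F_\infty$, with noise satisfying $\|\xi_n\|\le\sigma$.*

*Proof.* Use (1) with $\kappa=10^{-3}/\mu$ and $\kappa r^2=20\epsilon$. Then $r$ is small when $c$ is small. By Lemma 6, it suffices to keep all iterates in $\Omega$.

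Write $(Z_n,Y_n)=x_n/r$. Define a shadow sequence and a scaled time by

$$(\tilde Z_n,\tilde Y_n)=-\frac1r\sum_{k<n}w_kg_k,\qquad s_n=\kappa rt_n,\qquad h_n=s_{n+1}-s_n\le r/1000.$$

Then

$$\tilde Z_{n+1}=\tilde Z_n+h_nV_n,\qquad\tilde Y_{n+1,i}=\tilde Y_{n,i}-h_nK_{n,i}Y_{n,i}-w_n\xi_{n,i}/r,\tag{2}$$

since we will put no noise in $z$.

**Step 1: the noise.** Step $n$ belongs to *stage* $j=\lfloor\max_{k\le n}\tilde Z_k/2\rfloor$. The *active blocks* of stage $j$ are $2j$ and $2j+1$. Call step $n$ *hot* if $w_n\ge600\kappa r^3/\sigma^2$, and *cold* otherwise.

At a hot step with $\tilde Z_n\ge2j$, we *heat* each active block with $\|\tilde Y_{n,i}\|<2$. This means setting

$$\xi_{n,i}=\pm\sqrt{300\kappa r^3/w_n}\;e_n,$$

with an independent fair sign, where $e_0,\dots,e_{N-1}$ is the standard basis of $\mathbb R^N$. There is no other noise, so $\|\xi_n\|\le\sigma$. Coordinate $n$ of each block vanishes up to and including step $n$. Hence heating adds exactly $300h_n$ to $\|\tilde Y_{n+1,i}\|^2$.

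The function $f$ is even in each coordinate of $y$, and each coordinate is heated at most once. Changing a noise sign therefore only reflects one coordinate of the trajectory. All heating decisions are thus deterministic, and the noise is simple.

**Step 2: invariants.** Put $\varphi_{n,i}=e^{-4(s_n-s_{l+1})}$, where $l<n$ is the last step at which block $i$ was heated. Put $\varphi_{n,i}=0$ if there is no such step. We prove by induction that, in every stage $j<J$,

$$\|\tilde Y_{n,i}\|\le2.05\,\varphi_{n,i},\qquad\|Y_{n,i}-\tilde Y_{n,i}\|\le0.01\,\varphi_{n,i},\tag{3}$$

$$|Z_n-\tilde Z_n|\le1,\qquad\tilde Z_n\ge2j-4.\tag{4}$$

These hold at $n=0$. We first record what they imply when they hold up to step $n$.

Since $V\le3$, each completed stage lasts at least $1/2$ in scaled time. Hence $\sum_i\varphi_{n,i}^2\le4+2\sum_{m\ge1}e^{-4m}\le4.04$, which gives

$$\|Y_n\|^2\le18,\qquad-7\le V_n\le3.$$

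If no block was heated during the last half unit of scaled time, then $\sum_i\varphi_{n,i}^2\le0.12$ and $V_n>0$.

Every block $i\le2j+1$ has $Z_n-i+15\ge9$, so

$$8\le K_{n,i}\le2/r,\qquad h_nK_{n,i}\le1.$$

The active blocks have $Z_n-i+15\le18$. For them, $K_{n,i}\le19$ and $e^{-r^2\|Y_n\|^2}(1-T_i^2)\ge0.99$. Blocks that have never been heated are zero. In particular,

$$\|\nabla f(x_n)\|\le10\kappa r.\tag{5}$$

We now propagate the four bounds.

*First bound in (3).* We have

$$\|\tilde Y_{n,i}-h_nK_{n,i}Y_{n,i}\|\le(1-h_nK_{n,i})\|\tilde Y_{n,i}\|+0.01\,h_nK_{n,i}\varphi_{n,i}.$$

If the block is not heated, this is at most $2.05(1-4h_n)\varphi_{n,i}\le2.05\,\varphi_{n+1,i}$. If it is heated, then $\varphi_{n+1,i}=1$ and $\|\tilde Y_{n+1,i}\|^2\le4+300h_n\le2.05^2$.

*Second bound in (3).* Assume the invariants before step $n$. Since $y$ has no gradient or noise before step $k_0$,

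$$Y_{n,i}-\tilde Y_{n,i}=-\sum_{k_0\le k<n}(c_{nk}-w_k)\big(\kappa rK_{k,i}Y_{k,i}+\xi_{k,i}/r\big).$$

Because $8\kappa r\le1/\mu$, we have $\varphi_{k,i}\le\varphi_{n,i}e^{(t_n-t_k)/\mu}$. By (M2), the gradient terms have total norm at most $4.12\kappa\mu\varphi_{n,i}\le0.005\,\varphi_{n,i}$.

The noise terms are mutually orthogonal. If $l$ is the last heating step, then (M1) and (M2) bound the squared norm of their sum by

$$300\kappa r\sum_{k_0\le k\le l}|c_{nk}-w_k|\le300\kappa r\mu\,e^{-(t_n-t_{l+1})/\mu}\le0.3\,r\varphi_{n,i}^2.$$

This proves the bound for small $r$.

*Bounds in (4).* By (M2), $|Z_n-\tilde Z_n|\le7\kappa r\mu\le1$.

Next, let $m\le n$ be the last index with $\tilde Z_m\ge2j$. There is no heating at steps $m+1,\dots,n-1$. Thus $V_k>0$ once $s_k\ge s_{m+1}+1/2$. The earlier steps from $m$ onward have total scaled length at most $1/2+2r/1000$. Since $V\ge-7$, we obtain $\tilde Z_n\ge2j-4$. The induction is complete.

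**Step 3: each stage costs cold time.** Fix a completed stage $j<J$. Put $E_{n,i}=\|\tilde Y_{n,i}\|^2$ and

$$\Lambda_n=\tilde Z_n+\frac1{10}\sum_{i\in\{2j,2j+1\}}(3.8-E_{n,i})_+.$$

By (2) and (3), the gradient term lowers an active $E_{n,i}$ by at most $2\cdot19\cdot2.05\cdot2.06\,h_n\le200h_n$. Hence every step of the stage satisfies $\Lambda_{n+1}-\Lambda_n\le43h_n$.

Now consider a hot step with $\tilde Z_n\ge2j$. An active block with $E_{n,i}<4$ gains at least $100h_n$, and one with $E_{n,i}\ge4$ stays above $3.8$. Thus neither positive part in $\Lambda_n$ increases. There are two cases:

- If both active blocks have $E_{n,i}\ge3.5$, then $V_n\le3-0.99\cdot1.86^2<0$.
- Otherwise, one positive part falls by at least $100h_n$, while $\tilde Z_n$ rises by at most $3h_n$.

In both cases, $\Lambda_{n+1}\le\Lambda_n$.

Consider the final passage of $\tilde Z$ from $2j$ to $2j+2$ in this stage. During it, $\tilde Z_n\ge2j$, and $\Lambda$ increases by at least $2-0.76-3r/1000>1$. Its cold steps therefore have total scaled length at least $1/43$.

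**Step 4: counting.** A cold step has $h_n<600\kappa^2r^4/\sigma^2$. Completing $J$ stages therefore takes at least

$$\frac{J\sigma^2}{43\cdot600\,\kappa^2r^4}\ge c'\sigma^2\kappa^{-3}r^{-7}=c''\sigma^2\mu^{-1/2}\epsilon^{-7/2}$$

steps, with absolute constants $c',c''>0$. For $c<c''$, the bounds (3) and (4) hold for all $n\le N$. Hence every iterate lies in $\Omega$. $\square$

### A.3 Proof of Theorem 1

Put $\bar\alpha=\alpha(1+\gamma)$ and $a=\bar\alpha(1-\beta)$. We choose a small $\kappa=\kappa(p)$, then a large $\mu_0=\mu_0(p)$, and finally take $\epsilon$ small. Define $R$ and $h$ by $\kappa R^2=4\epsilon$ and $h=\kappa R$.

**Case 1: $\bar\alpha\le48\kappa R^3$.** Take $f(z)=-\frac12\sin(8\epsilon z)$ and no noise. Lemma 5(ii) gives $|z_n|\le4\epsilon\bar\alpha N$. If $N\le1/(32\epsilon^2\bar\alpha)$, then $|f'|\ge4\epsilon\cos1>\epsilon$ on the convex hull of the iterates. This range of $N$ includes $N\le c_p\epsilon^{-7/2}$.

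**Case 2: $\bar\alpha/(1-\beta)\le\mu_0$.** Apply Lemma 5(ii) and Theorem 8.

**Case 3: neither inequality holds.** We build a trap that holds the method for any prescribed number of steps. The iterates satisfy $(\mathcal Lx)(n)=-ag_n$, where

$$(\mathcal Lx)(n)=x_{n+1}-(1+\beta-\delta)x_n+(\beta-\delta-\beta\delta)x_{n-1}+\beta\delta x_{n-2}.$$

Put $\tau=\sqrt{a\kappa/(1+\delta)}$ and $t=\tau n$. As $\mu_0\to\infty$ and $\epsilon\to0$, the quantities $\tau$, $(1-\beta)/\tau$, and $ah/\tau^2$ tend to zero uniformly. All limits below are in this sense.

*The response to noise.* On the quadratic $h\|y\|^2/2$, the characteristic polynomial is

$$P(s)=(s-1)(s-\beta)(s+\delta)+ahs^2.$$

It has roots $\lambda_1,\lambda_2=1+o(\tau)$ and $\lambda_3\in[-0.6,0]$. Vieta's formulas give

$$\prod_{i<j}(1-\lambda_i\lambda_j)=(1-\beta)(1+\delta)(1+\beta\delta)+ah\beta\delta.$$

Hence $0<1-\lambda_1\lambda_2\le3(1-\beta)$. Also, $P(1)=ah$ gives $0<(1-\lambda_1)(1-\lambda_2)\le ah$. It follows that all roots lie inside the unit disc.

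Let $q_1=1,q_2,\dots$ be the impulse response of this recurrence. Parseval's identity and $|e^{i\omega}-\lambda_3|\le2$ give

$$\sum_jq_j^2\ge\frac14\cdot\frac{1+\lambda_1\lambda_2}{(1-\lambda_1\lambda_2)(1-\lambda_1^2)(1-\lambda_2^2)}\ge\frac1{48(1-\beta)ah}.$$

Since $\bar\alpha>48\kappa R^3$, we can choose $\sigma\le1$ with $a^2\sigma^2\sum_jq_j^2=R^2$.

The sequence $y^*(n)=a\sigma(q_{n+1},q_{n+2},\dots)\in\ell^2$ solves the homogeneous recurrence. It spans at most three dimensions, so we regard it as lying in $\mathbb R^3$. By construction,

$$\|y^*(n)\|^2+a^2\sigma^2\sum_{j\le n}q_j^2=R^2.\tag{6}$$

We use an additional coordinate as a clock to steer the method from rest onto $y^*$.

*Smooth interpolation.* Expand $y^*$ in the three sequences

$$\frac{\lambda_1^n+\lambda_2^n}2,\qquad\tau\,\frac{\lambda_1^n-\lambda_2^n}{\lambda_1-\lambda_2},\qquad\lambda_3^n,$$

interpreting the second by continuity if $\lambda_1=\lambda_2$. For $t>0$ they converge to $1,t,0$. Their evaluation matrix at $n=0,\lceil1/\tau\rceil,\lceil2/\tau\rceil$ thus converges to an invertible matrix. By (6), the coefficients in the expansion are $O(R)$.

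Extend these formulas to real $n$, reading $\lambda_3^n$ as $|\lambda_3|^n\cos\pi n$. The extension still solves the recurrence. Each of its $t$-derivatives is $O(R)$ on $[1/2,6]$.

The solution from rest of $\mathcal Lu=a\kappa$ is $a\kappa$ times the divided difference of $s^{n+2}$ at $1,1,\beta,-\delta$. Explicitly,

$$u(n)=a\kappa\left[\int_0^1(1-v)\,\frac{d^2}{ds^2}\frac{s^{n+2}}{s+\delta}\bigg|_{s=1-v(1-\beta)}dv-\frac{(-\delta)^{n+2}}{(1+\delta)^2(\beta+\delta)}\right].$$

Extended in the same way, it converges to $t^2/2$ on $[1,5]$, together with every derivative. Thus $t$ is a uniformly smooth function of $u\in[1,10]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ for $t\le2$ and $\psi=1$ for $t\ge3$. Put $y^\circ(n)=\psi(\tau n)y^*(n)$, and define $Q$ and $F$ for $u\in[1,10]$ by

$$Q(u(n))=y^\circ(n),\qquad F(u(n))=-\frac1a(\mathcal Ly^\circ)(n)-hy^\circ(n).$$

Then $F$ is supported in $[3/2,5]$, and we extend it by zero. The operator $\mathcal L$ contains the two factors corresponding to $s-1$ and $s-\beta$. Each has size $O(\tau)$ on smooth functions of $t$. Since $\tau^2\le a$, the function $F$ and each of its derivatives are $O(R)$.

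*The function.* Fix three smooth functions:

- $U$, with $U'\ge0$ compactly supported and $U'=1$ on $[0,8]$;
- $\chi$, with $\chi=0$ for $u\le6$ and $\chi=1$ for $u\ge7$;
- a compactly supported radial cutoff $\omega$ that equals one on the unit ball.

For $u,z\in\mathbb R$ and $y\in\mathbb R^3\times\mathbb R^N$, set

$$\begin{aligned}f(u,z,y)={}&-\kappa U(u)-\int_1^u\langle F'(s),Q(s)\rangle\,ds\\&+\omega(z,y)\Big[\frac h2\|y\|^2+\langle F(u),y\rangle+\kappa\chi(u)\,z\,(\|y\|^2-R^2)\Big],\end{aligned}$$

where the integrand is zero off the support of $F$. For small $\kappa$ and $\epsilon$, we have $f\in\mathcal F_p$. At step $n$, add noise $\pm\sigma e_n$ in the factor $\mathbb R^N$.

We claim by induction that:

- $z_n=0$;
- the $\mathbb R^3$ component of $y_n$ is $y^\circ(n)$, and the other component has squared norm $a^2\sigma^2\sum_{j\le n}q_j^2$;
- $u_n$ is nondecreasing and equals $u(n)$ until it exceeds $8$.

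At such iterates, the integral cancels the $u$-derivative of $\langle F(u),y\rangle$. Thus $\partial_uf=-\kappa U'(u_n)\le0$. Since $\beta\ge\delta$, the coefficients $M_{nk}$ of Lemma 5 are nonnegative, which gives the assertion about $u_n$. The definitions of $F$ and $q_j$ give the assertion about $y_n$. Finally, $\chi(u_n)\ne0$ implies $\tau n\ge3$. In that case, (6) gives $\|y_n\|=R$, so $\partial_zf=0$. This proves the claim.

Every point of the convex hull therefore has $u\ge0$, $z=0$, and $\|y\|\le R$. If $u\le7$, then $|\partial_uf|=\kappa+O(R^2)>\epsilon$. If $u\ge7$, then

$$\|\nabla f\|\ge\kappa\max\{R^2-\|y\|^2,\;R\|y\|\}\ge\kappa R^2/2=2\epsilon.\qquad\square$$

### A.4 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* For $\mathsf H_n=I$, apply Lemma 5(i) with $a_n=\alpha_n/(1-\zeta^{n+1})$, and then Theorem 8.

For the other two preconditioners, we freeze the running maximum by adding noise in directions on which $f$ does not depend. Pair each coordinate $X$ of (1) with a dummy coordinate $X'$. Present the function to the algorithm in the orthonormal coordinates $(X\pm X')/\sqrt2$. To *prime* a pair, give $X'$ a single noise kick $\pm D$.

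Before the maximum is taken, an entry of either preconditioner has the form $(\sum_k\pi_{nk}G_k^2)^{1/2}$, where

$$\pi_{nn}\ge1-b,\qquad\sum_k\pi_{nk}\le1,\qquad0\le\pi_{nk}\le b^{n-k}.$$

This expression is a seminorm of the sequence of stochastic gradients. For a kick alone, its maximum over time lies in $[D\sqrt{(1-b)/2},\,\sqrt2D]$, and it decays geometrically afterward. Stochastic gradients bounded by $\sigma+r$ change it by at most $4(\sigma+r)$.

Consequently, if $D$ is bounded below in terms of $b$, we can choose $k_0$ large and $\sigma,r$ small, in terms of $b$, so that the running maximum is fixed by the first $k_0$ steps starting at the kick.

Prime the pair of $z$ at step zero, with $D=\sqrt{1-b}/20$. Let $H_{n,1},H_{n,2}$ be its preconditioner entries, and put $\nu_n=(H_{n,1}^{-1}+H_{n,2}^{-1})/2$. Changing the sign of the kick only swaps the two entries. Also, $y=0$ during the first $k_0$ steps. Hence $\nu_n$ is deterministic and independent of later noise. It is nonincreasing, bounded in terms of $b$, and equal to a constant $\nu$ for $n\ge k_0$.

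The coordinate $z$ moves with learning rates

$$a_n=\alpha_n\nu_n/(1-\zeta^{n+1}),$$

apart from a term proportional to $H_{n,1}^{-1}-H_{n,2}^{-1}$ times the dummy momentum. That term is deterministic and has total size $O_b(\kappa r^2)$. Since $\nabla f(0)=(-3\kappa r^2,0)$, it can be absorbed by a bounded change in $c_{n0}$. By Lemma 5(i), the resulting linear method has memory at most some $\mu(b)$.

Apply the construction of Theorem 8 to this linear method. For each coordinate that it heats at a step $n\ge k_0$, prime the corresponding pair at step $n-k_0$. This pair receives nothing else before step $n$. Its two entries are therefore equal and proportional to $D$, and we choose $D$ to make them $1/\nu$. The bounds above give $c(b)\le D\le1/9$ for some $c(b)>0$.

By (5), the entries remain frozen afterward. All non-dummy coordinates thus follow the linear method exactly. At most three kicks occur in one step, so the total noise is simple. $\square$

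*Proof of Proposition 3.* Call a step *long* if $\alpha_n>1$. Split the iterates into segments $0,1,\dots$, starting a new segment after each long step.

Let $\vartheta=\vartheta(p)\in(0,1)$ be small. Let $\hat f$ be the function from Theorem 8 with $\mu=\sigma=1$ and accuracy $\epsilon/\vartheta$. Give segment $j$ its own copy $X_j$ of the variables of $\hat f$ and, for $j\ge1$, a coordinate $u_j$. Define a gate

$$\Theta_j(u)=\chi(u_j^2)\,\psi\Big(\sum_{l>j}u_l^2\Big),$$

omitting the first factor when $j=0$. Here $\chi$ and $\psi$ are fixed smooth functions. We take $\chi=0$ below $1/4$ and $\chi=1$ above $1/2$, while $\psi=1$ below $1/16$ and $\psi=0$ above $1/8$. The gates have disjoint supports.

Define narrower gates $\Theta_j^\circ$ in the same way, with $\chi^\circ$ rising on $[0.6,0.9]$ and $\psi^\circ$ falling on $[1/64,1/32]$. Set

$$f=\vartheta\sum_j\Theta_j(u)\hat f(X_j)+\vartheta\sin(v)\Big(1-\sum_j\Theta_j^\circ(u)\Big).$$

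Lemma 6 and the disjoint supports give $f\in\mathcal F_p$ for small $\vartheta$.

At the long step that ends segment $j$, add only the noise $\pm1$ in $u_{j+1}$. At the other steps of that segment, add $\vartheta$ times the noise from Theorem 8 for the learning rates $\vartheta\alpha_n$. Near each iterate of segment $j$, we have $f=\vartheta\hat f(X_j)$. Thus $v$ stays zero, and (3)–(5) hold within the segment.

Take a point in the convex hull of the iterates. If all narrow gates vanish there, then $\partial_vf=\vartheta>\epsilon$.

Otherwise, $\Theta_j=1$ there for some $j$. Let $\pi$ be the total weight on iterates after segment $j$, and let $\alpha$ be the learning rate of the long step that ends it. Then $\pi\alpha=|u_{j+1}|\le1$. For the last segment, put $\pi\alpha=0$.

The component $X_j$ equals a convex combination of the segment's iterates, minus $\pi\alpha\vartheta\nabla\hat f$ evaluated at its last iterate. By (5), this displacement has norm at most $r/100$. Hence $X_j\in\Omega$, and Lemma 6 gives $\|\nabla_{X_j}f\|\ge2\epsilon$. $\square$

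### A.5 Proof of Theorem 4

Put $z_k=x_{k\ell}$, $D_k=G_{k\ell-1}$, and $u_k=D_k/\|D_k\|$.

The first step of cycle $k$ reverses the sign of $G$ and moves to $z_k+\rho u_k$. The second reverses it again. The momentum is then frozen in direction $u_k$ for the rest of the cycle. The last $p$ steps therefore query the points $z_k+\tau_ju_k$ for $j=p-1,\dots,0$. Denote these stochastic gradients by $g_{k,j}$. Since $\ell$ is even, the sign pattern in Lemma 7 gives

$$z_{k+1}=z_k-\eta u_k,\qquad D_{k+1}=(1-\lambda)D_k+\sum_jW_jg_{k,j}.$$

Let $e_k=D_k-\nabla f(z_k)$. By the definition of $W_j$,

$$e_{k+1}=(1-\lambda)e_k+B_k+\Xi_k,$$

where $\Xi_k$ is a martingale difference with $\mathbb E\|\Xi_k\|^2\le44\lambda^2$, and

$$B_k=\sum_jL_j(-\eta)\nabla f(z_k+\tau_ju_k)-\nabla f(z_k-\eta u_k).$$

Apply the Lagrange remainder formula to each scalar projection of the gradient. Since $\tau_j+\eta\le\rho$,

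$$\|B_k\|\le\frac{(p+1)!}{p!}\prod_j(\tau_j+\eta)\le(p+1)\eta\rho^{p-1}\le\lambda\rho^p.$$

The gradient is $2$-Lipschitz and $f(0)-\inf f\le1$, so $\|e_0\|=\|\nabla f(0)\|\le2$. Unrolling the recursion gives

$$\mathbb E\|e_k\|\le2(1-\lambda)^k+\rho^p+7\sqrt\lambda.$$

We also have $\langle\nabla f(z_k),u_k\rangle\ge\|\nabla f(z_k)\|-2\|e_k\|$, including when $D_k=0$. Hence

$$f(z_{k+1})\le f(z_k)-\eta\|\nabla f(z_k)\|+2\eta\|e_k\|+\eta^2.$$

Summing over $k$ yields

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(z_k)\|\le\Big(\frac1{\eta K}+\frac4{\lambda K}\Big)+2\rho^p+14\sqrt\lambda+\eta.$$

Each of the four terms on the right is at most $\epsilon/5$. Finally, $K\ell=O(p/(\eta\epsilon))=O(p^3\epsilon^{-3-1/p})$, and $\epsilon^{-1/p}\le e$ when $p\ge\log(1/\epsilon)$. $\square$
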